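# PAExact Learning Takes $2^{\Theta(d)}\log(1/\epsilon)$ Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in the PAExact model sees only random counterexamples to its hypotheses. Bshouty and Gavinsky [BG02] showed that $poly(d,\log(1/\epsilon))$ of them suffice to learn a class of VC-dimension $d$ with error $\epsilon$. A predictor that also uses the examples it gets right needs only $O(d\log(1/\epsilon))$ mistakes. We determine the cost of reaching this logarithmic rate from counterexamples alone.

1. *Every class can be learned from $O(d^3(d+d^*)\log(1/\epsilon))$ counterexamples, where $d^*$ is its dual VC-dimension.*
2. *Some class of VC-dimension at most $d$ needs $2^{\Omega(d)}\log(1/\epsilon)$ counterexamples for every $\epsilon\le 2^{-2^d}$, even with randomized hypotheses and unlimited time.*

In this range the optimal number of counterexamples is therefore $2^{\Theta(d)}\log(1/\epsilon)$. No bound of the form $poly(d)\log^a(1/\epsilon)$ holds with $a<3/2$. Updating only after mistakes costs nothing against an adversary, but on random examples it can cost a factor exponential in the VC-dimension.

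## 1. Introduction

In the PAExact model [BJT02] the learner proposes a hypothesis and receives a point on which it errs, drawn according to an unknown distribution. Equivalently, the learner predicts the labels of random points and takes notice only of its mistakes. We call such a predictor *mistake-driven*.

Bshouty and Gavinsky [BG02] proved that PAC-learnable classes are learnable in this model. For VC-dimension $d$ their booster reaches error $\epsilon$ with about $d\log^5(1/\epsilon)+\log^6(1/\epsilon)$ counterexamples. Głuch and Urbanke [GU21] obtained $d\cdot polylog(1/\epsilon)$ with deterministic hypotheses. Bshouty [B04] gave an efficient predictor whose mistake probability is optimal up to polylogarithmic factors. For *exact* learning from random counterexamples see [GO04, AD17, BLM+26]. That problem is governed by the Littlestone dimension, which can be infinite when $d=1$.

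The sixth open problem of [BG02] asks whether the error can fall faster with the number of mistakes. Its benchmark is the predictor of Haussler, Littlestone and Warmuth [HLW94], which reaches error $\epsilon$ after $O(d\log(1/\epsilon))$ mistakes but uses all the examples. There are two reasons to expect that counterexamples alone would do nearly as well. Against an adversary, every mistake bound is attained by a mistake-driven learner [L88]. Also, the labels of any sample can be recovered from $O(d^2\log^2d)$ of its examples [CGJ+26].

We show that the logarithmic rate is attainable from counterexamples, and that its best coefficient is exponential in $d$.

| The learner uses | Mistakes needed for error $\epsilon\le2^{-2^d}$ |
|---|---|
| all examples [HLW94] | $O(d\log(1/\epsilon))$ |
| counterexamples [BG02, GU21] | at most $d\cdot polylog(1/\epsilon)$ |
| counterexamples (this paper) | $2^{\Theta(d)}\log(1/\epsilon)$ |

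The upper bound also locates the source of the exponential cost, which arises only when the dual VC-dimension is exponential. For halfspaces in dimension $n$, for example, $O(n^4\log(1/\epsilon))$ counterexamples suffice.

Several of our tools have earlier sources. The upper bound samples in the dual class, as Moran and Yehudayoff [MY16] do. The lower bound sets cliques against independent sets, as in [Y91, AHHM21], and uses the secret sharing schemes of [ISN87, S79].

The closest construction is Hanneke and Shaeiri's exponential lower bound for proper sample compression [HS26]. They also stack many keys with entries indexed by sets of points, and they bound the VC-dimension by a vote on each key and a small loss per level. Section 4.2 is an argument of that kind. Their hard samples have all labels zero, so an improper learner fits them at once. Our main task is to defeat arbitrary hypotheses, including those designed to select informative counterexamples, and to do so at every scale of the error.

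Section 2 contains the definitions. The upper bound is proved in Section 3 and the lower bound in Section 4.

## 2. Learning Models and Definitions

Domains are countable, and $\log$ has base 2. The learner knows a class $C$ of functions $X\to\{0,1\}$. It knows neither the target $f\in C$ nor the distribution $D$. A *hypothesis* is a function $h:X\to[0,1]$, which predicts 1 on $x$ with probability $h(x)$. Its error is
$$err(h)=\sum_xD(x)\,|h(x)-f(x)|.$$

**Equivalence query according to $D$.** The query $\mathrm{EQ}_D(h)$ returns $(x,f(x))$ with probability $D(x)|h(x)-f(x)|/err(h)$. If $err(h)=0$ it returns "YES", and learning ends.

**Query complexity.** Let $q(C,\epsilon)$ be the least $q$ for which some algorithm, for all $f$ and $D$, asks at most $q$ queries and with probability at least $1/2$ outputs a hypothesis of error at most $\epsilon$. Let $q(d,\epsilon)$ be the maximum of $q(C,\epsilon)$ over classes of VC-dimension at most $d$.

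**Mistake-driven prediction.** In each *trial* an independent example is drawn, and the current hypothesis predicts its label. The hypothesis depends only on the learner's coins and on the sequence of examples it has erred on. The next mistake is distributed as the answer to $\mathrm{EQ}_D(h)$. We also allow $D$ to have total mass below 1. A trial is then *blank* with the remaining probability, and $err(h)$ is given by the same formula.

The *dual VC-dimension* $d^*$ is the VC-dimension of the family of sets $\{g\in C:g(x)=1\}$, $x\in X$. We assume $d\ge1$ and use three standard facts.

- **(F1)** (Sauer's lemma) $C$ has at most $(en/d)^d$ patterns on $n\ge d$ points.
- **(F2)** [VC71] There is an absolute constant $c$ with the following property. Take a family of sets of VC-dimension at most $d$ and at least $cd$ independent samples from any distribution. Then the supremum, over the family, of the absolute difference between frequency and probability has expectation at most $1/100$.
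- **(F3)** [A83] $d^*<2^{d+1}$.

## 3. Learning at the Logarithmic Rate

This section proves the upper bound.

**Theorem 1** *For every class, $q(C,\epsilon)=O(d^3(d+d^*)\log(1/\epsilon))$. The algorithm uses deterministic hypotheses. In particular, $q(d,\epsilon)\le2^{O(d)}\log(1/\epsilon)$.*

**Proof.** We describe a phase that asks $O(d^3(d+d^*))$ queries and turns a deterministic hypothesis $h$ of error $\eta$ into one of expected error at most $0.8\eta$. After $O(\log(1/\epsilon))$ phases, Markov's inequality gives the theorem.

Replace every concept $g$ by $g\oplus h$. This preserves $d$, and it only complements some dual sets, which does not affect (F2). We may thus assume $h\equiv0$. Then $\mathrm{EQ}_D(h)$ samples from the distribution $P$ obtained by conditioning $D$ on $f=1$.

The phase keeps a finite set $A$ of points on which $f=0$. For $z\in X^n$, consider the patterns on $z$ of the concepts that vanish on $A$. Give a pattern with $j$ zeros weight $2^{-j}$, and let $W(A,z)$ be the total weight.

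A *test* is a pair $\zeta=(z,y)$, where $z\sim P^n$ and $y$ is one of these patterns, drawn in proportion to its weight. A *witness* for $\zeta$ is a concept that vanishes on $A$ and has pattern $y$ on $z$. A point, or a set of points, *kills* $\zeta$ if no witness vanishes on it.

Let $n$ and $k$ be large constant multiples of $d$. Put $S=100(n+1)$ and $\ell=10kS$, and let $M$ be a sufficiently large constant multiple of $d+d^*$.

```
Probe(A)
1) Draw M independent tests.
2) R ← {x : x kills at least M/2 of these tests}.
3) Ask EQ_D(indicator of R) ℓ times.
4) If some answer has label 0, return the first such point.
   Otherwise accept R.

Phase
1) A ← ∅.
2) Repeat for S stages:
      Run Probe(A) k times independently.
      If some probe accepts, output the first accepted R and halt.
      Otherwise add the k returned points to A.
3) Output h.
```

A phase asks at most $Sk(Mn+\ell)=O(d^3(d+d^*))$ queries. Its analysis rests on two claims.

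**Claim 2** *A point $x\sim P$ kills an independent test with probability at least $0.99$.*

**Claim 3** *With probability at least $0.9$, some probe of the phase accepts.*

**Proof of Claim 2.** Draw a pattern on the $n+1$ points $(z,x)$ in proportion to its weight. The target supplies the all-one pattern, so a pattern with $j$ zeros has probability at most $2^{-j}$. The expected number of zeros is therefore at most the entropy of the pattern. By (F1) this is at most $d\log(e(n+1)/d)\le(n+1)/300$. By symmetry, $x$ receives a zero with probability at most $1/300$.

For fixed $z$ and $x$, let $u$ be the probability over $y$ that $x$ does not kill $(z,y)$. Then $x$ receives a zero with probability at least $(u/2)/(u/2+1)\ge u/3$. Hence $E[u]\le1/100$. ◇

**Proof of Claim 3.** Let $\Phi(A)=E_{z\sim P^n}\ln W(A,z)$. It lies in $[0,n]$ and does not increase as $A$ grows. We show that in every stage
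$$\Pr[\text{some probe accepts}]+E[\text{decrease of }\Phi]\ge1/10.\tag{1}$$
The expected number of stages is then at most $10(n+1)$, and the claim follows.

Inequality (1) is clear if a single probe accepts with probability at least $1/10$. Otherwise let $\nu$ be the distribution of the returned point, given that the probe does not accept. Write $\nu(g)$ for $\nu(\{x:g(x)=1\})$. For each possible test $\zeta$ fix a witness $g_\zeta$ for which $\nu(g_\zeta)$ is within $0.01$ of the infimum over its witnesses.

A returned point $x$ kills half of the probe's tests, so $g_\zeta(x)=1$ for half of them. Apply (F2) in the dual class to the $M$ independent concepts $g_\zeta$. Since we condition on an event of probability at least $0.9$,
$$E_\zeta\,\nu(g_\zeta)=E_{x\sim\nu}\Pr_\zeta[g_\zeta(x)=1]\ge\frac12-\frac{0.01}{0.9}\ge0.48 .$$
So with probability at least $0.27$, a fresh test has only witnesses with $\nu(g)\ge0.2$.

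Given that no probe of the stage accepts, the returned set $B$ consists of $k$ independent samples from $\nu$. By (F2), with probability at least $0.95$ no concept with $\nu(g)\ge0.2$ vanishes on $B$. Thus $B$ kills a fresh test with probability at least $1/4$. Since
$$\Phi(A)-\Phi(A\cup B)=E_z\Big[-\ln\big(1-\Pr_y[B\text{ kills }(z,y)]\big)\Big]\ge\Pr_\zeta[B\text{ kills }\zeta],$$
inequality (1) follows. ◇

We now bound the new error. For an accepted set $R$ it equals $\eta(1-P(R)+\theta)$, where $\theta=D(R\cap f^{-1}(0))/\eta$.

In every probe, $1-P(R)$ is at most twice the average, over its $M$ tests, of the probability that $x\sim P$ does not kill the test. By Claim 2 and Hoeffding's inequality, all probes have $P(R)\ge1/2$, except with probability $kSe^{-M/10}\le0.1$.

Each answer in step 3 has label 0 with probability at least $\theta/(1+\theta)$. So $R$ is accepted with probability at most $(1+\theta)^{-\ell}$. Since $\theta(1+\theta)^{-\ell}\le1/\ell$, the terms $\theta$ contribute at most $kS/\ell=0.1$ in expectation. Together with Claim 3, the expected new error is at most $(0.5+0.1+0.1+0.1)\eta$. ◇

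The algorithm needs access to $C$ only for deciding whether a labeled sample is consistent with it. For fixed $d$, it runs in polynomial time whenever that problem does.

## 4. An Exponential Lower Bound

The main result of the paper is the following.

**Theorem 4** *There is a constant $c_1$ such that for every large $t$ some countable class $C_t$ has VC-dimension $O(\log t)$ and satisfies*
$$q(C_t,\epsilon)=\Omega\Big(\frac t{\log t}\,\log\frac1\epsilon\Big)\qquad\text{whenever }\log\frac1\epsilon\ge c_1t^2\log t .$$

**Corollary 5** *For all large $d$ and all $\epsilon\le2^{-2^d}$,*
$$q(d,\epsilon)=2^{\Theta(d)}\log(1/\epsilon).$$
*For no $a<3/2$ is $q(d,\epsilon)$ bounded by $2^{o(d)}\log^a(1/\epsilon)$.*

**Proof.** For the first statement, take $t=\lfloor2^{\gamma d}\rfloor$ with a small constant $\gamma$ and use Theorem 1. For the second, take $\log(1/\epsilon)=c_1t^2\log t$. The lower bound is then $\Omega(t^3)$, while the proposed upper bound is $t^{2a+o(1)}$. ◇

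We first build a class on which the error stays on a plateau for $t$ queries. It has $t$ light points labeled 0, the *anchors*, and $t$ levels of heavier points labeled 1, the *marks*. Each mark has a set of points called its *guard*. A mark guarded by the anchors already seen looks like an unseen anchor, until the key of its level is known.

The guards keep the VC-dimension small, but a learner could read new anchors off them. We prevent this by filling most guards with *decoys*. A query then uncovers at most one key and one anchor. In Section 4.5 we chain many such plateaus.

Throughout, $t$ is large and
$$Q=10^4t^2,\quad L=t^{3t},\quad\beta=\frac1{tLQ^{t+1}},\quad\mu=\frac{\beta^t}{LQ^t},\quad\delta=\frac\mu{1000tL},\quad m=\frac{64}{\delta^3}.$$
Note that $\log(1/\mu)=O(t^2\log t)$.

### 4.1 The Basic Class

Call an independent set of a graph *small* if it has at most $t$ vertices. Given a finite graph $G$, form $\widehat G$ by adding two sorts of vertices.

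- There is a *mark* $(\tau,i)$ for every small set $\tau$ of $G$ and every $i\in[m]$. Its *guard* is $\tau$. It is adjacent to all other marks and to the vertices of $G$ outside $\tau$.
- There is an isolated *decoy* $(b,i)$ for every $b\in[t]$ and $i\in[m]$.

A *code* $\alpha$ assigns distinct $\Delta$-subsets of an alphabet $\Sigma$ to the vertices of $\widehat G$, so that two vertices are adjacent exactly when their sets intersect. In a *random code*, each edge gets a symbol that is placed in the sets of both its ends. The sets are then filled up with private symbols. All these symbols are distinct and chosen uniformly.

Let $\mathcal B$ consist of all families of $\Delta$-subsets that have no three pairwise intersecting members. A *key* is a function $\rho:\mathcal B\to[g]$. For a $\Delta$-subset $e$, let $[e,\rho]$ denote $e$ together with the restriction of $\rho$ to $\{B\in\mathcal B:e\notin B\}$.

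The graph $G^+$ has the objects $[e,\rho]$ as vertices. Two of them are *non*-adjacent exactly when their sets are disjoint and their restrictions agree wherever both are defined. Hence every independent set of $G^+$ has a *parent*, that is, a key extending all of its restrictions.

Each key $\rho$ is assigned a code $\alpha_\rho$. These codes, and $\Delta,\Sigma,g$, are chosen in Lemma 7. The map
$$w_\rho(z)=[\alpha_\rho(z),\rho]$$
embeds $\widehat G$ in $G^+$ as an induced subgraph.

Let $G_t$ be the graph with $t$ vertices, the *anchors*, and no edges. Put $G_{j-1}=G_j^+$, and let $X$ be the vertex set of $G_0$. A *full key* is $\kappa=(\rho_1,\dots,\rho_t)$, where $\rho_j$ defines an embedding $w_j:\widehat G_j\to G_{j-1}$. The marks and decoys of $\widehat G_j$ have *level* $j$. For $l<j$, the *image* in $G_l$ of a vertex of $\widehat G_j$ is obtained by applying $w_{l+1}\circ\dots\circ w_j$.

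Define $c_t=\emptyset$ and
$$c_{j-1}=w_j\big(c_j\cup\{(\tau,i):\tau\cap c_j=\emptyset\}\big).$$
By induction, $c_j$ is a clique of $G_j$. The concept $c_\kappa$ is the indicator of $c_0$, and the *basic class* consists of all $c_\kappa$.

### 4.2 The VC-Dimension

**Lemma 6** *For any choice of codes, the basic class has VC-dimension $O(\log t)$.*

**Proof.** We begin with two observations.

*(a) For every small set $S$ of $G_{j-1}$ and every $\rho_j$, there is a small set $S'$ of $G_j$ such that the event "$S$ meets $c_{j-1}$" equals the event "$S'$ meets $c_j$" or its negation.* Both are viewed as events in the later keys.

Indeed, $w_j^{-1}(S)$ is independent, so it contains at most one mark. Let $V$ be its part in $G_j$. If there is no mark, take $S'=V$. If there is a mark $(\tau,i)$, then $V\subseteq\tau$, and $S$ meets $c_{j-1}$ exactly when $V$ meets $c_j$ or $\tau$ misses $c_j$. Since $|\tau\cap c_j|\le1$, this says that $S'=\tau\setminus V$ misses $c_j$.

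*(b) If five small sets of $G_{j-1}$ meet $c_{j-1}$ in five distinct vertices, then $\rho_j$ is the entrywise majority of their parents.* This holds for any choice of parents.

Indeed, the five vertices have the form $[e_a,\rho_j]$ with distinct, pairwise intersecting sets $e_a$. Each $B\in\mathcal B$ contains at most two of these sets. So at least three of the vertices display $\rho_j(B)$.

Now suppose $k$ points are shattered, and fix one full key for each of the $2^k$ patterns. Choose $\rho_1,\rho_2,\dots$ in turn, each time taking a most frequent continuation among these full keys. Let $\pi_j$ be the fraction of patterns whose full key begins with $\rho_1,\dots,\rho_j$. Then $\pi_0=1$ and $\pi_t=2^{-k}$.

Draw two independent uniform patterns. Let $E_j$ be the event that both their full keys begin with $\rho_1,\dots,\rho_{j-1}$ and that they differ at position $j$. Then
$$\sum_j\Pr[E_j]\ge\sum_j\pi_{j-1}(\pi_{j-1}-\pi_j)\ge\sum_j\frac{\pi_{j-1}^2-\pi_j^2}2\ge\frac38 .$$

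To bound $\Pr[E_j]$ from above, apply (a) to the $k$ singletons along $\rho_1,\dots,\rho_{j-1}$. We obtain small sets $S_1,\dots,S_k$ of $G_{j-1}$ and a fixed set of negated coordinates. After these negations, the two patterns become independent uniform sets $A,A'\subseteq[k]$. On $E_j$, they list the $S_i$ that meet the respective cliques $c_{j-1}$.

For a vertex $v$ let $J_v=\{i:v\in S_i\}$. At most $tk$ of these sets are nonempty. So, except with probability $e^{-k/200}+2tk\,2^{-k/40}$, we have $|A\cap A'|>k/5$, and neither $A$ nor $A'$ contains a set $J_v$ of size at least $k/40$.

Suppose these properties hold together with $E_j$. Each vertex of either clique then lies in fewer than $k/40$ of the $S_i$. We can therefore greedily choose five indices in $A\cap A'$ whose sets meet each of the two cliques in five distinct vertices. By (b), the two full keys agree at position $j$, a contradiction. Thus
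$$3/8\le t\big(e^{-k/200}+2tk\,2^{-k/40}\big),$$
which gives $k=O(\log t)$. ◇

### 4.3 Hiding a Key

The next lemma says that a hypothesis built from the image of an independent set can essentially detect only adjacency to that set.

**Lemma 7** *For every $G$, one can choose $\Delta,\Sigma,g$ and the codes $\alpha_\rho$ so that the following holds.*

*Let $\sigma$ be an ordered independent set of $\widehat G$. Let $z_1,\dots,z_m,z'_1,\dots,z'_m$ be tuples of a common length, each made of distinct vertices outside $\sigma$, where the $z'_i$ are pairwise disjoint. Assume one of the following:*

- *(A) each tuple, together with $\sigma$, is independent;*
- *(B) the tuples are single vertices, all with the same neighbors in $\sigma$.*

*Let $\phi_1,\dots,\phi_m$ be any functions with values in $\{0,\delta,2\delta,\dots,1\}$, and put*
$$a=\frac1m\sum_i\phi_i(w_\rho(\sigma),w_\rho(z_i)),\qquad a'=\frac1m\sum_i\phi_i(w_\rho(\sigma),w_\rho(z'_i)).$$
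*Then for a uniform key $\rho$,*
$$\Pr[a>L(a'+\delta)]\le1/L+\delta.$$
*If the $z_i$ are also pairwise disjoint, then $\Pr[a>a'+\delta]\le\delta$.*

**Proof.** First fix $\rho$, let its code $\alpha$ be random, and condition on $\alpha(\sigma)$. The edges at a vertex $p\in\sigma$ receive distinct random symbols of $\alpha(p)$. The other edges and the remaining private positions receive distinct random symbols outside these sets.

Replace all these choices by independent ones, uniform in $\alpha(p)$ and in $\Sigma$ respectively, and extend the $\phi_i$ by zero. If $\Delta$ and then $|\Sigma|$ are large enough, this changes probabilities by at most $\delta/4$.

By (A) or (B), $a$ and $a'$ now have the same expectation $\bar a$. Each independent choice affects at most two of the $m$ terms of $a'$. So each nonconstant component of the orthogonal (Efron–Stein) decomposition occurs in at most two terms, and $\mathrm{Var}(a')\le2/m$. Chebyshev's inequality gives $\Pr[|a'-\bar a|>\delta/2]\le\delta/8$. The same holds for $a$ when the $z_i$ are disjoint, and $\Pr[a>L\bar a]\le1/L$ holds always. For a random code, the two bad events thus have probabilities at most $1/L+\delta/2$ and $\delta/2$.

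Now choose the codes of the $g^{|\mathcal B|}$ keys independently. Fix $\sigma$, the tuples and the $\phi_i$. By Hoeffding's inequality, each bound of the lemma fails with probability at most $\exp(-\delta^2g^{|\mathcal B|}/2)$ over this choice.

In both (A) and (B), the $\Delta$-subsets in an argument of $\phi_i$ form a family $B\in\mathcal B$, and no vertex in that argument displays $\rho(B)$. So there are only $O(g^{|\mathcal B|-1})$ relevant arguments, with a constant independent of $g$. There are therefore $\exp(O(g^{|\mathcal B|-1}))$ choices for $\sigma$, the tuples and the relevant values of the $\phi_i$. For large $g$, a union bound completes the proof. ◇

We choose the codes of every level by Lemma 7, beginning with level $t$.

### 4.4 A Plateau of $t$ Queries

Let $p_1,\dots,p_t\in X$ be the images of the anchors. They have label 0. For each $l$, the images in $G_l$ of the anchors and of all decoys of levels above $l$ form an independent set that misses $c_l$.

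A *kind* is a sequence $K=(l;s_1,\dots,s_t)$ with $l\in[t]$. Each *slot* $s_b$ is empty, or holds an anchor, or holds a level in $\{l+1,\dots,t\}$. No anchor occurs twice. The weight $\omega(K)$ is $Q^{-l}$, multiplied by $\beta$ for each anchor and by $Q^{-j}$ for each slot that holds a level $j$.

For $i\in[m]$, let $\tau$ consist of the images in $G_l$ of

- the anchors of $K$, and
- the decoy $(b,i)$ of level $s_b$, for every slot $b$ that holds a level.

Let $x(K,i)\in X$ be the image of the mark $(\tau,i)$ of level $l$. It has label 1.

The measure $D_\kappa$ draws each $p_a$ with probability $\mu$, and each $x(K,i)$ with probability $\omega(K)/m$. Its total mass is at most $t\mu+(2/Q)(1+2/Q)^t<1$.

Consider a *player* who faces trials from $D_\kappa$, with $\kappa$ uniform. In round $j$ it chooses a hypothesis $h_j$ and a deadline, which may be infinite. The round ends at the first mistake or at the deadline. The player sees only the mistaken examples and their times.

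**Lemma 8** *With probability at least $0.9$, each of $h_1,\dots,h_t$ has error at least $\mu/2$ under $D_\kappa$.*

**Proof.** In round $j$, let $\sigma$ be the set of anchors on which earlier mistakes were made. Call a kind *plain* if $l\le j$, no slot holds a level above $j$, and all its anchors are in $\sigma$. We study the *restricted game*, in which examples of non-plain kinds are replaced by blanks. All anchors are still drawn.

Each non-plain kind $K$ has a plain *mask* $K'$.

- If $l<j$, write $j$ in every slot that holds a level above $j$ or an anchor outside $\sigma$.
- If $l\ge j$, replace $l$ by $j$ and empty every slot that does not hold an anchor of $\sigma$.

Put $L_K=L$ if $K$ has an anchor outside $\sigma$, and $L_K=1$ otherwise. Let $K_\sigma$ be a kind with $l=j$ whose nonempty slots hold exactly the anchors of $\sigma$. Let $a$ be the first anchor outside $\sigma$, which exists since $|\sigma|<t$. Finally, write
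$$e(K)=\frac1m\sum_i\big(1-h_j(x(K,i))\big).$$

We claim that with probability at least $0.98$, in every round $j\le t$ of the restricted game,
$$e(K)\le L_K\,(e(K')+2\delta)\quad\text{for all non-plain }K,\tag{2}$$
$$1-h_j(p_a)\le L\,(e(K_\sigma)+2\delta).\tag{3}$$

To prove this, fix all randomness other than $\kappa$. This consists of the player's coins, the prediction coins, and the anchor, pair $(K,i)$ or blank drawn in each trial. The *record* says, for each earlier round, which anchor ended it, if any. There are at most $(t+1)^t$ records.

The plain examples of a round $j'$ can be computed from $\rho_1,\dots,\rho_{j'}$ and the anchor points seen before that round. Hence, for a fixed record, $h_j$ is a function of $\rho_1,\dots,\rho_{j-1}$ and the points $p_b$, $b\in\sigma$.

Fix a record and all keys except $\rho_j$, and identify $\sigma$ with its image in $G_j$. Then $h_j$ is a function of $w_j(\sigma)$. We apply Lemma 7 to $\rho_j$, rounding the values of $1-h_j$ down to multiples of $\delta$.

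- *Inequality (2) for $l<j$.* Let $z_i$ list the vertices of $\widehat G_j$ that come from slots holding a level at least $j$ or an anchor outside $\sigma$. Let $z_i'$ list the level-$j$ decoys $(b,i)$ for the same slots. The points $x(K,i)$ and $x(K',i)$ are the values of one function at $(w_j(\sigma),w_j(z_i))$ and at $(w_j(\sigma),w_j(z'_i))$. This is case (A). The $z_i$ are disjoint unless $K$ has an anchor outside $\sigma$.
- *Inequality (2) for $l\ge j$.* The points $x(K,i)$ and $x(K',i)$ are images of single vertices $z_i,z'_i$ of $\widehat G_j$. Their neighbors in $\sigma$ are the anchors not in $K$. This is case (B), and the vertices within each list are distinct.
- *Inequality (3).* Use case (B), where every $z_i$ is the image of $a$ and $z'_i$ is the mark $(\sigma,i)$.

Over all rounds and records there are at most $t(t+1)^t(t(2t+1)^t+1)\le L/100$ applications. Each fails with probability at most $2/L$. This proves the claim.

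Assume (2) and (3), and let $\eta_j$ be the probability of a mistake in one trial of round $j$ of the restricted game. Since $\omega(K_\sigma)\ge L\mu$, inequality (3) gives
$$\eta_j\ge\mu h_j(p_a)+L\mu\,e(K_\sigma)\ge\mu(1-2L\delta)\ge\mu/2.\tag{4}$$

For a fixed plain kind $K'$,
$$\sum_{K\text{ with mask }K'}L_K\,\omega(K)\le\big((1+2/Q)^{t+1}-1\big)\,\omega(K')\le\frac{3t}Q\,\omega(K').$$
To see this, note that $tL\beta=Q^{-t-1}$. So the anchors together, even with the factor $L$, weigh as much as a level $t+1$ would. The alternatives to any one entry of $K'$ therefore have total relative weight at most $2/Q$.

By (2) and (4), the error of $h_j$ on non-plain kinds is at most
$$\frac{3t}Q\eta_j+2L\delta\le\frac{\eta_j}{100t}.$$
Run the true and the restricted games on the same trials. In each round that satisfies (2) and (3), a non-plain mistake precedes the end of the round with probability at most $1/(100t)$. So with probability at least $0.97$, the games agree for $t$ rounds and (4) holds throughout. ◇

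### 4.5 Chaining the Plateaus

We now prove Theorem 4. We use an odd number $r$ of copies of the basic class, each lighter than the previous one by a factor of only $Q$. Put
$$n_l=200tQ^l/\mu.$$
Take a large finite field $\mathbb F$ with $|\mathbb F|\ge100n_r$. Identify the full keys with distinct elements of $\mathbb F$, and the pairs $(i,x)\in[r]\times X$ with distinct nonzero elements $\langle i,x\rangle$.

**The class.** A point of copy $i$ is $(i,x,a_1,\dots,a_{i-1})$, where the *shares* $a_l$ lie in $\mathbb F$. A concept is given by full keys $\kappa_1,\dots,\kappa_r$ and slopes $\lambda_1,\dots,\lambda_r\in\mathbb F$. The share $a_l$ is *correct* if
$$a_l=\kappa_l+\lambda_l\langle i,x\rangle.$$
The label is $c_{\kappa_i}(x)$ if all shares are correct, and 1 otherwise.

This raises the VC-dimension by at most 2. Consider a shattered set and a concept that vanishes on it. All shares are correct for this concept, so the elements $\langle i,x\rangle$ are distinct. Take two points from the highest copies, and let $i$ be the lower of their two copies. Any concept that vanishes on both has the same $\kappa_l,\lambda_l$ for all $l<i$. It therefore vanishes on the points of the set in copies below $i$. So the remaining points all lie in copy $i$ and have correct shares, and the basic class shatters their coordinates $x$.

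Let $C_t$ be the union of these classes over all odd $r$, on disjoint domains, with each concept equal to 1 outside its own domain. This adds at most 1 to the VC-dimension, which is thus $O(\log t)$.

**The distribution.** Choose all keys and slopes uniformly and independently, and let $\bar D=E_\kappa D_\kappa$. For $l<i$, let $U_{l,i}$ draw a point of copy $i$ with $x\sim\bar D$, with correct shares $a_1,\dots,a_{l-1}$, and with uniform shares $a_l,\dots,a_{i-1}$. A trial draws from the sum of the following *sources*, whose total mass is below 1.

- The source $T_i$ is $Q^{-i}D_{\kappa_i}$, placed in copy $i$ with correct shares.
- The source $F_l=\sum_{i>l}Q^{-l}2^{l-i}U_{l,i}$ consists of *fakes*, labeled 1.

A fake has all its shares correct with probability at most $1/|\mathbb F|$. We keep such fakes with label 1 for now and remove them at the end. Order the sources as $T_1,F_1,T_2,F_2,\dots,T_r$.

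Run any mistake-driven learner. Let $\theta_l$ be the smaller of $n_l$ and the time of the first mistake on $F_l$ or on a later source. Then $\theta_1\le\dots\le\theta_r\le n_r$.

**Claim 9** *Fix $\kappa_1,\dots,\kappa_l$, $\lambda_1,\dots,\lambda_{l-1}$, and a hypothesis with error $\eta$ on $F_l$. Averaged over the other keys and slopes, its total error on the sources after $F_l$ is at most $4\eta/Q+2t\mu Q^{-l-1}$.*

**Claim 10** *For $1<l<r$, with probability at least $0.8$ there are at least $t$ mistakes in the time interval $(\theta_{l-1},\theta_{l+1}]$.*

**Proof of Claim 9.** After averaging, a point of copy $i$ from any later source is distributed as in $U_{l,i}$. The later sources thus average to
$$\sum_{i>l}Q^{-l}2^{l-i}\sum_{l'=l+1}^i(2/Q)^{l'-l}\,U_{l,i}\ \le\ \frac4Q\,F_l .$$
The hypothesis therefore predicts 0 on mass at most $4\eta/Q$ of them. Their points with label 0 have total mass at most $t\mu\sum_{i>l}Q^{-i}\le2t\mu Q^{-l-1}$. ◇

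**Proof of Claim 10.** Compare the true run with a modified run on the same trials. The modified run has two parts.

1. The sources after $F_{l-1}$ are blanked. This part ends at time $n_{l-1}$ or at the first mistake on $F_{l-1}$, whichever comes first.
2. Only the sources after $F_l$ are blanked. This part ends after $n_l$ further trials or $t$ further mistakes, whichever comes first.

In each part, the history of the modified run is independent of the keys and slopes averaged over in Claim 9, applied with $l-1$ and $l$ respectively. Sum the bound of that claim over the trials. In expectation, the terms $\eta$ sum to the number of mistakes on $F_{l-1}$ in the first part, which is at most 1, and on $F_l$ in the second, which is at most $t$. So the runs differ with probability at most
$$\frac{4+400t^2}Q+\frac{4t+400t^2}Q\le0.09 .$$

The first part is independent of $\kappa_l$. So are all the active sources of the second part other than $T_l$. During the second part the learner is therefore a player against $D_{\kappa_l}$. It simulates the other sources itself, and their next mistake is its deadline.

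By Lemma 8, with probability at least $0.9$ each of this player's first $t$ hypotheses errs with probability at least $\mu Q^{-l}/2$ per trial. The expected total time spent on such hypotheses, among the first $t$, is at most $2tQ^l/\mu=n_l/100$. So the second part contains $t$ mistakes with probability at least $0.89$.

If the runs agree, the first part ends at $\theta_{l-1}$. The second ends no later than $\theta_{l+1}$, because $n_{l-1}+n_l\le n_{l+1}$ and no mistake has occurred on a source after $F_l$. ◇

Apply Claim 10 to $l=2,4,\dots,r-1$. The intervals are disjoint. By Markov's inequality, with probability at least $0.6$ at least half of them contain $t$ mistakes.

Now remove the fakes whose shares are all correct. This changes the first $n_r$ trials with probability at most $0.01$. What remains is a measure labeled by a concept of $C_t$. Let $D$ be its normalization. We have shown that, with probability at least $0.59$, every mistake-driven learner makes at least $t(r-1)/4$ mistakes in $n_r$ trials.

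Suppose $\epsilon n_r\le0.01$. Take a learner that asks $q=q(C_t,\epsilon)$ queries, answer them by the mistakes in the trials, and keep its output forever after. With probability at least $0.49$ it makes at most $q$ mistakes in $n_r$ trials. Since $0.49+0.59>1$,
$$q(C_t,\epsilon)\ge t(r-1)/4 .$$

Finally, $\log n_r=O(t^2\log t+r\log t)$. If $\log(1/\epsilon)\ge c_1t^2\log t$ for a large constant $c_1$, we can take $r=\Omega(\log(1/\epsilon)/\log t)$. This proves Theorem 4. ◇

Deleting blanks can only increase the number of mistakes within a given number of trials. So the proof also gives the following separation.

**Corollary 11** *For every large $d$, some class of VC-dimension at most $d$ has this property. For every $n\ge2^{2^d}$ and every mistake-driven predictor, there are a target and a distribution on which the predictor makes $2^{\Omega(d)}\log n$ expected mistakes in $n$ trials. The predictor of [HLW94] makes $O(d\log n)$.*

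## 5. Open Problems

1. What is the least $a$ for which $poly(d)\log^a(1/\epsilon)$ counterexamples always suffice? Corollary 5 shows $a\ge3/2$, and we do not prove a matching upper bound.
2. Theorem 1 is linear in $d^*$. Theorem 4 and (F3) show that a positive power of $d^*$ is needed. Is the linear dependence necessary?
3. Drawing a test in Section 3 takes $2^{O(d)}$ consistency checks. Can the logarithmic rate be reached with $poly(d,d^*)$ checks per phase?
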